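\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Dbar}{\bar D_0}
\newcommand{\Dbl}{\Delta_{\mathrm{blind}}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Subsetting versus Discounting\\
in Gaussian Regression under Predictive Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The influence of historical data can be reduced by raising their
likelihood to a power, or by keeping only a subset at full weight.
Reznik showed that, under the predictive log-loss, optimal discounting
beats a subset chosen without regard to the responses by a margin
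tending to $d/2$ nats, where $d$ is the number of parameters. This
paper determines the margin against the best selection rule. The
model is Gaussian linear regression with known variance, a flat
initial prior, $N_0 \ge d^2$ historical observations, and leverages
at most $L + o(1)$ times their mean. The heterogeneity has a fixed
known size, $\Dbar$ nats per observation, and an unknown direction.
As $d \to \infty$, the long-run minimax price of selection on the
worst design is
$\frac d2 \ln\{(e^{2L\Dbar} - 1)/(2L\Dbar)\} + o(d)$.
For small $\Dbar$, the leading term is only a fraction of about
$L\Dbar$ of $d/2$. An explicit randomized rule attains this price,
and the lower bound covers all rules. Rules that ignore the responses
pay a further $d/2 + o(d)$. In fixed dimension, selection also
matches discounting for multinomial data and for bounded logistic
regression as the borrowed sample size grows.
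\end{abstract}

\section{Introduction}
\label{sec:intro}

An analyst who trusts a historical study only in part has two simple
options. The \emph{power prior} of Ibrahim and Chen~\cite{IC00}
retains all $N_0$ observations and gives each a weight
$a_0 \in [0,1]$. \emph{Selection} retains some of the observations
and gives each full weight. Selection needs no change to the
subsequent analysis, and it is the traditional way of limiting
mismatched training data in source coding~\cite{RA03,Reznik26b}.

Reznik~\cite{Reznik26a} recently compared the two under the
predictive log-loss. With $d$ parameters and a heterogeneity of
$\Dbar$ nats per observation, he obtained the optimal exponent
\begin{equation}
\label{eq:a0star}
a_0^{*} = \frac{d}{2N_0\Dbar + d},
\end{equation}
whose effective sample size $a_0^{*}N_0$ never exceeds $d/(2\Dbar)$.
His Corollary~2 shows that a subset drawn from the historical design
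does worse, even at its best size, by a margin that tends to $d/2$
nats. The companion paper~\cite{Reznik26b} reaches the same
conclusion for a truncated training sequence. In both comparisons the
subset is fixed without reference to the responses. The analyst,
however, has already seen those responses. The comparisons therefore
leave open how much of the margin is due to fractional weights and
how much to the choice of subset.

This paper answers the question for Gaussian linear regression with
known variance and a flat initial prior. A selection rule may use the
covariates, the responses, the value of $\Dbar$, and randomization.
Its \emph{price} is its excess risk over the optimal power prior, for
a long current study and the least favorable parameters with
heterogeneity $\Dbar$. Fix $\Dbar > 0$, let $d \to \infty$ with
$N_0 \ge d^2$, and let the ratio of the largest to the mean leverage
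tend to $L$. On the worst such design, the best rule has price
\begin{equation}
\label{eq:law-intro}
\frac d2 \ln \frac{e^{2L\Dbar} - 1}{2L\Dbar} + o(d).
\end{equation}
At $L = 1$ and $\Dbar = 0.02$, the leading term is two percent of
$d/2$. On the worst-case designs constructed below for $L = 1$, every
rule attaining~\eqref{eq:law-intro} keeps on average
\begin{equation}
\label{eq:size-intro}
\frac{d}{1 - e^{-2\Dbar}} + o(d)
\end{equation}
observations, which is more than the cap $d/(2\Dbar)$. For rules that
ignore the responses, the worst-case price is~\eqref{eq:law-intro}
plus $d/2$.

The explanation is that a subset differs from the discounted study in
two respects: its fitted parameter is noisier, and its information
matrix has the wrong shape. The first defect accounts for the $d/2$,
and it can be removed by favoring small residuals. The second cannot
always be removed. At fixed $\Dbar$ only a constant number of
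observations per parameter should be kept, and in some designs no set
of that size is close to isotropic.

The upper bound rests on a finite-sample inequality that is valid for
every current design and sample size (Theorem~\ref{thm:upper}). The
lower bounds apply to all selection rules (Theorems~\ref{thm:all}
and~\ref{thm:lower}). They also confirm the qualitative conclusion
of~\cite{Reznik26a} in this larger class, since the price is never
negative. Two simpler rules show, in fixed dimension, that the $d/2$
is avoidable for multinomial data and for logistic regression with
bounded covariates and parameters.

Several neighboring literatures study other objectives. Bayesian
coresets approximate the full posterior by a \emph{weighted}
subset~\cite{HCB16,Campbell24}, and subsets matched on sufficient
statistics serve the same purpose in~\cite{MFA15}. Response-dependent
selection for point estimation is studied
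in~\cite{HMSY25,Zhang26,Borodow26}. The tools used here come mainly
from experimental design. There, rounding a fractional $D$-optimal
design to $k$ points, with repetitions, loses at most a factor
$k^d(k-d)!/k!$ in the determinant~\cite{SX18,LWZ24}, and combining a
volume sample with an independent sample is an established
construction~\cite{DCMW19,DLM20}. The present problem calls for a
bound on the expected \emph{logarithm} of the determinant at
prescribed inclusion probabilities. It is obtained by an entropy
argument in the spirit of~\cite{AOV18}. The problem also calls for a
coupling that steers the sample toward small residuals without
changing its law. The geometric input to the lower bound is a form of
the sharpness of the Dvoretzky--Rogers determinant estimate, which
goes back to Pe{\l}czy\'nski and Szarek~\cite{PS91}. The form needed
is proved below.

Section~\ref{sec:setup} defines the price of selection.
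Section~\ref{sec:upper} bounds it from above and
Section~\ref{sec:lower} from below. Section~\ref{sec:other} treats
two other families, Section~\ref{sec:numerics} evaluates the
formulas, and Section~\ref{sec:discussion} discusses their scope. The
longer proofs are in the appendices.

\section{Setting, Selection Rules, and the Price of Selection}
\label{sec:setup}

The historical and current data are independent samples at fixed
designs, generated by parameters $\theta_0$ and $\theta$ in
$\Theta \subseteq \mathbb{R}^d$. Write $\ell_{0i}$ for the
log-likelihood of the $i$-th historical observation,
$\ell_0 = \sum_i \ell_{0i}$, and $\pi_0$ for the initial prior. For a
function $f$ on $\Theta$, put
\begin{equation*}
\Lambda(f) = \ln \int_\Theta e^{f(\vartheta)}\pi_0(\vartheta)\,d\vartheta,
\end{equation*}
and let $q_f$ be the predictive density of the $N$ current responses
under the prior $e^{f - \Lambda(f)}\pi_0$. The power prior has
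$f = a_0\ell_0$ and effective sample size $E = a_0N_0$.

A \emph{selection rule} $\sigma$ maps the historical data, possibly
at random, to a set $S \subseteq \{1,\dots,N_0\}$ and uses
$f = \sum_{i\in S}\ell_{0i}$. The rule is \emph{blind} if it does not
use the responses. The predictive risk is the expected
Kullback--Leibler divergence
\begin{equation}
\label{eq:risk}
R_N = \E\, D\Bigl(\textstyle\prod_{t=1}^{N} p_\theta(\cdot\mid x_t)
\,\Big\|\, q_f\Bigr),
\end{equation}
written $R_N(a_0)$ or $R_N(\sigma)$. The expectation covers the
historical data and the randomization. Thus a randomized rule is
scored on the one subset it draws, and it cannot mix over subsets. An
improper prior is assigned infinite risk.

All upper bounds in the paper pass through the following observation.

\begin{lemma}[Unbiased rounding]
\label{lem:round}
Let $f$ be a random element of a finite-dimensional space of
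functions, with mean $\bar f$, and let $\Lambda(f)$ be integrable.
For every fixed current dataset with bounded likelihood,
\begin{equation*}
\E[-\ln q_f] \le -\ln q_{\bar f} + \E\,\Lambda(f) - \Lambda(\bar f).
\end{equation*}
\end{lemma}

\begin{proof}
If $\ell$ is the current log-likelihood, then
$-\ln q_f = \Lambda(f) - \Lambda(f+\ell)$. The functional $\Lambda$
is convex by H\"older's inequality, so
$\E\,\Lambda(f+\ell) \ge \Lambda(\bar f+\ell)$.
\end{proof}

Until Section~\ref{sec:other}, the model is
$y \sim \cN(x^\top\vartheta, 1)$, the prior $\pi_0$ is flat on
$\mathbb{R}^d$, and the historical design has full rank. After a
linear change of parameter, its rows $u_1,\dots,u_{N_0}$ satisfy
$\sum_i u_iu_i^\top = I$. The \emph{leverages} $h_i = |u_i|^2$ sum to
$d$. Define
\begin{equation*}
h = \max_i h_i, \qquad
L = \frac{N_0h}{d}, \qquad
A_S = \sum_{i\in S}u_iu_i^\top, \qquad
\Dbar = \frac{|\theta-\theta_0|^2}{2N_0}.
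\end{equation*}
The \emph{leverage ratio} $L$ is at least one, with equality for
balanced designs. The heterogeneity $\Dbar$ is the divergence per
historical observation used in~\cite{Reznik26a}. It is assumed
positive.

Let $\hat\theta_0$ and $\hat\theta_S$ be the least-squares estimates
from the whole study and from $S$. The two competing priors are
$\cN(\hat\theta_0, a_0^{-1}I)$ and $\cN(\hat\theta_S, A_S^{-1})$. Let
$F = \sum_t x_tx_t^\top$ be the current information matrix. For
nonsingular $F$ and a prior $\cN(\mu,P^{-1})$, sufficiency reduces
the divergence in~\eqref{eq:risk} to
$D(\cN(\theta,F^{-1})\,\|\,\cN(\mu,P^{-1}+F^{-1}))$. As the smallest
eigenvalue of $F$ tends to infinity, $R_N - \frac12\ln\det F$
therefore tends to the \emph{long-run risk}
\begin{equation}
\label{eq:longrun}
R_\infty = \tfrac12\,\E\bigl[(\theta-\mu)^\top P(\theta-\mu)
- \ln\det P - d\bigr].
\end{equation}
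The limit passes through the expectation because there are finitely
many subsets, each nonsingular one giving a square-integrable
estimate. Since $\E|\theta-\hat\theta_0|^2 = d/a_0^{*}$,
\begin{equation}
\label{eq:pprisk}
R_\infty(a_0) = \frac d2\Bigl(\frac{a_0}{a_0^{*}} - 1 - \ln a_0\Bigr),
\end{equation}
so~\eqref{eq:a0star} is the exact minimizer in this model. The
\emph{price of selection} for a given design and heterogeneity is
\begin{equation}
\label{eq:price}
\Delta = \inf_\sigma\ \sup_{|\theta-\theta_0|^2 = 2N_0\Dbar}
R_\infty(\sigma) \;-\; R_\infty(a_0^{*}),
\end{equation}
where the supremum is over both parameters. The same quantity with
$\sigma$ restricted to blind rules is denoted by $\Dbl$. The two
competitors in~\eqref{eq:price} have equal knowledge: each is told
the size of the shift, and neither is told its direction.

Two increasing functions appear in the results:
\begin{equation*}
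\phi(t) = 1 + \frac{1-t}{t}\ln(1-t) = \sum_{j\ge1}\frac{t^j}{j(j+1)}
\quad (0\le t\le1),
\qquad
\Psi(z) = \ln\frac{e^z-1}{z} \quad (z>0).
\end{equation*}
The second satisfies $0<\Psi'<1$ and
$z/2 \le \Psi(z) \le z/2 + z^2/24$. Its natural argument will be
\begin{equation}
\label{eq:z}
z = \frac{h}{a_0^{*}} = L\Bigl(2\Dbar + \frac{d}{N_0}\Bigr).
\end{equation}

\section{A Selection Rule That Tracks the Power Prior}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
In the Gaussian linear model, let $h \le a_0 \le \frac12$. There is a
selection rule $\sigma$, depending only on the design and $a_0$, that
keeps each observation with probability $a_0$ and satisfies
\begin{equation}
\label{eq:upper}
R_N(\sigma) \le R_N(a_0) + \frac d2\,\phi\Bigl(\frac{h}{a_0}\Bigr)
+ 4a_0d
\end{equation}
for all $\theta_0$, $\theta$, $N$, and current designs. A blind rule
satisfies the same bound with $\frac d2(1-a_0)$ in place of $4a_0d$.
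\end{theorem}

The rule is given in Appendix~\ref{app:upper}. It draws $d$ rows with
probability equal to their squared determinant, and adds other rows
independently to bring every inclusion probability up to $a_0$. This
law controls the shape of $A_S$ and produces the term in $\phi$. Both
stages can be driven by independent exponential variables, one per
observation, with small values selected first. The rule builds these
variables from the residuals. Averaged over the data, the law of $S$
is unchanged, but the selected residuals are now of order $a_0$. The
computation takes $O(N_0d^2)$ arithmetic operations.

\begin{corollary}[Upper bound on the price]
\label{cor:upper}
For every design with $a_0^{*} + h \le \frac12$,
\begin{equation*}
\Delta \le \frac d2\,\Psi(z) + 4d\,(a_0^{*}+h),
\qquad
\Dbl \le \frac d2\,\Psi(z) + \frac d2 .
\end{equation*}
Both bounds are achieved by rules that keep $Ld/(1-e^{-z})$
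observations on average.
\end{corollary}

\begin{proof}
Put $t = 1-e^{-z}$ and $a_0 = h/t$. Since $1 \le 1/t \le 1+1/z$, one
has $h \le a_0 \le a_0^{*}+h$, and Theorem~\ref{thm:upper} applies.
Now $a_0/a_0^{*} = z/t$ and $\phi(t) = 1 + z - z/t$.
By~\eqref{eq:pprisk},
\begin{equation*}
R_\infty(a_0) - R_\infty(a_0^{*}) + \frac d2\phi(t)
= \frac d2\Bigl(\frac zt - 1 - \ln\frac zt + \phi(t)\Bigr)
= \frac d2\Psi(z). \qedhere
\end{equation*}
\end{proof}

\section{Lower Bounds for All Selection Rules}
\label{sec:lower}

For a positive definite matrix $P$, let
$J(P) = \tr P - \ln\det P - d$, and set $J = \infty$ on singular
matrices. This is Stein's loss. It is nonnegative and vanishes only
at the identity.

\begin{theorem}
\label{thm:all}
In the Gaussian linear model, for every design,
\begin{align}
\Delta &\ge \tfrac12\min_S J\bigl(A_S/a_0^{*}\bigr) \ge 0,
\label{eq:all}\\
\Dbl &\ge \frac d2\bigl[1+\ln(1-a_0^{*})\bigr]
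+ \tfrac12\min_S J\bigl((1-a_0^{*})A_S/a_0^{*}\bigr).
\label{eq:allblind}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:all}.

\begin{remark}[The origin of the $d/2$]
\label{rem:half}
The first term of~\eqref{eq:allblind} equals
$\frac d2[1-\ln(1+d/(2N_0\Dbar))]$, the margin in Corollary~2
of~\cite{Reznik26a}. No blind rule can reduce that margin. Now fix
$d$, keep $L$ bounded, and let $a_0^{*}\to0$ with
$a_0^{*}N_0\to\infty$. Then $z\to0$, and Corollary~\ref{cor:upper}
and Theorem~\ref{thm:all} give $\Dbl\to d/2$ and $\Delta\to0$. In
this regime the whole margin is the cost of ignoring the responses.
\end{remark}

At fixed heterogeneity, the outcome depends on the design. The next
theorem shows that the function $\Psi$ in Corollary~\ref{cor:upper}
cannot be improved in general.

\begin{theorem}
\label{thm:lower}
For every $L_0\ge1$ there is a constant $C$ with the following
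property. For all $d\ge C$ and $N_0\ge d^2$, there is a design with
$|L-L_0|\le C/\sqrt d$ such that, for every $\Dbar>0$,
\begin{align*}
\Delta &\ge \frac d2\,\Psi(z) - C\sqrt d\,(z+\ln d),\\
\Dbl &\ge \frac d2\bigl[1+\ln(1-a_0^{*})+\Psi(2L\Dbar)\bigr]
- C\sqrt d\,(z+\ln d).
\end{align*}
If $L_0=1$ and $N_0\le d^3$, independent rows drawn uniformly from a
sphere form such a design with probability at least
$1-2e^{-d}-1/d!$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Among polynomially many
random directions, no $d$ span a volume much larger than a typical
$d$ do. The Cauchy--Binet formula then bounds the determinant of
every subset, of any size. Larger $N_0$ is reached by repeating rows,
and larger $L_0$ by adding zero rows.

\begin{corollary}[The worst-case law]
\label{cor:law}
Fix $\Dbar>0$ and $L_0\ge1$, and let $d\to\infty$ with $N_0\ge d^2$.
Every sequence of designs with $L\le L_0+o(1)$ satisfies
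\begin{equation}
\label{eq:law}
\Delta \le \frac d2\ln\frac{e^{2L_0\Dbar}-1}{2L_0\Dbar} + o(d),
\qquad
\Dbl \le \frac d2 + \frac d2\ln\frac{e^{2L_0\Dbar}-1}{2L_0\Dbar}
+ o(d).
\end{equation}
The designs constructed for Theorem~\ref{thm:lower} give equality in
both. On those designs, any rule within $o(d)$ of the infimum
in~\eqref{eq:price} keeps on average $d/(1-e^{-2L_0\Dbar})+o(d)$
nonzero rows, whatever the value of $\theta_0$.
\end{corollary}

\begin{proof}
Here $a_0^{*}$ and $h$ are $O(1/d)$, and $z = 2L\Dbar+O(1/d)$. The
claims about the prices follow from Corollary~\ref{cor:upper} and
Theorem~\ref{thm:lower}. The claim about the size is proved at the
end of Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}[Why the cap is exceeded]
The optimal power prior can have an effective size below $d$, but a
subset needs $d$ rows merely to define a proper prior. Each further
row also improves the shape of $A_S$, a benefit that has no
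counterpart under discounting. Accordingly, the leading term
of~\eqref{eq:size-intro} exceeds $d/(2\Dbar)$ by an amount between
$d/2$ and $d$.
\end{remark}

\section{The Multinomial Family and Logistic Regression}
\label{sec:other}

Discrete responses need not have small residuals. The noise of a
subset can still be reduced by matching its composition to that of
the whole study. Consider first multinomial data on $m = d+1$
symbols, with the Jeffreys initial prior and historical counts
$c_1,\dots,c_m$.

\begin{theorem}
\label{thm:multi}
Let $0<a_0\le1$. For each symbol $y$, keep $\lfloor a_0c_y\rfloor$ or
$\lceil a_0c_y\rceil$ of its occurrences, at random, with mean
$a_0c_y$. For every historical and current dataset, the expected
log-loss of this rule exceeds that of the power prior by at most
$\frac14\sum_y\min\{1,\,1/(a_0c_y)\}$. Consequently, for interior
$\theta_0$ and all $\theta$ and $N$,
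\begin{equation}
\label{eq:multi}
R_N(\sigma) \le R_N(a_0) + \frac{1}{2E}\sum_y\frac{1}{p_{\theta_0}(y)} .
\end{equation}
\end{theorem}

With covariates, classical stratified sampling plays the same role.
Suppose that $E$ and $1/a_0$ are integers. Divide the historical data
into $E$ strata of equal size, and independently keep one uniformly
chosen observation from each. Let $\omega_s$ be the supremum of
$|\nabla\ell_{0i}-\nabla\ell_{0j}|$ over $\Theta$ and over pairs
$i,j$ in stratum $s$, and put $\bar\omega^2 = E^{-1}\sum_s\omega_s^2$.

\begin{theorem}
\label{thm:strata}
Let $\pi_0$ be uniform on a convex body $\Theta$, and let the
log-likelihoods be twice continuously differentiable. Suppose that
$-\nabla^2\ell_0\succeq\lambda N_0I$ on $\Theta$ and that
$\bar\omega^2<4\lambda$. For every current dataset, the expected
log-loss of the stratified rule exceeds that of the power prior by at
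most $-\frac d2\ln(1-\bar\omega^2/(4\lambda))$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:other}. To apply the
second, take logistic regression with fixed $d$ and $\Theta$, bounded
covariates, and an average design Gram matrix bounded away from
singularity. Then $\lambda$ is bounded below, whatever the responses.
Cover the covariates by $O(\epsilon^{-d})$ cubes of side $\epsilon$,
sort the data by response and cube, and take consecutive blocks as
strata. All $\omega_s$ are bounded, and all but $O(\epsilon^{-d})$ of
them are $O(\epsilon)$. Thus
$\bar\omega^2 = O(\epsilon^2+\epsilon^{-d}/E)$, and the choice
$\epsilon = E^{-1/(d+2)}$ gives
$R_N(\sigma)\le R_N(a_0)+O(E^{-2/(d+2)})$ as $E\to\infty$, uniformly
in $N$.

\section{Numerical Illustration}
\label{sec:numerics}

Table~\ref{tab:law} evaluates the limits in Corollary~\ref{cor:law}
at $L_0=1$. Its first three rows cover roughly the range of
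heterogeneities tabulated in~\cite{Reznik26a}. Over that range, the
best rule gives up between one half of a percent and about eight
percent of $d/2$. The worst-case price reaches $d/2$ at
$\Dbar\approx0.875$ and grows without bound thereafter.

\begin{table}[ht]
\centering
\caption{Sizes and worst-case prices per parameter in the Gaussian
linear model, as $d\to\infty$ with $N_0\ge d^2$ and $L\to1$. Prices
are in nats.}
\label{tab:law}
\vspace{6pt}
\begin{tabular}{c|cc|cc}
\hline
$\Dbar$ & discounted size & selected size & $\Delta/d$ & $\Dbl/d$\\
\hline
0.005 & 100.00 & 100.50 & 0.0025 & 0.5025\\
0.02  & 25.00  & 25.50  & 0.0100 & 0.5100\\
0.08  & 6.25   & 6.76   & 0.0405 & 0.5405\\
0.25  & 2.00   & 2.54   & 0.1302 & 0.6302\\
0.50  & 1.00   & 1.58   & 0.2707 & 0.7707\\
1.00  & 0.50   & 1.16   & 0.5807 & 1.0807\\
\hline
\end{tabular}
\end{table}

For a finite-sample example, take the Bernoulli case
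of~\cite{Reznik26a} with success probabilities $0.45$ and $0.50$ and
$N_0=1000$, where $a_0^{*}N_0\approx90.8$. The margin formula of that
paper gives $0.45$ nats. By~\eqref{eq:multi}, the rounded subset is
within $0.023$ nats of the power prior with exponent $a_0^{*}$, at
every current sample size.

\section{Discussion}
\label{sec:discussion}

In Gaussian regression, the advantage of discounting has two parts.
One is $d/2$, and a rule that reads the responses of a large
historical study avoids it. The other is $\frac d2\Psi(2L\Dbar)$ to
leading order on the worst high-dimensional design, and there no rule
avoids it. Only the second part measures the value of fractional
weights. For an analyst who can use weights and knows only the size
of the shift, the power prior remains at least as good. For one who
cannot, little is lost when $L\Dbar$ and $a_0^{*}$ are small.

The scope is limited in three ways. First, the sharp constant is
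proved for the long-run risk in the Gaussian model as $d\to\infty$.
It is not claimed to be sharp at fixed $d$ or finite $N$, and
Section~\ref{sec:other} gives upper bounds only. Second, the
remainder $4a_0d$ in Theorem~\ref{thm:upper} is useful only when a
small fraction of the study is kept. The exact price when $N_0$ is a
constant multiple of $d$ is left open. Third, the noise variance is
known. The rule of Theorem~\ref{thm:upper} selects small residuals by
design, so its output should not be used to estimate that variance.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Write $a=a_0$, and let $U$ be the matrix with rows $u_i^\top$, so
that $U^\top U=I$.

\paragraph{The rule.}
Let $r$ be the vector of historical least-squares residuals. Draw an
independent $\zeta\sim\cN(0,I_d)$ and put $g=r+U\zeta$. Then
$g\sim\cN(0,I_{N_0})$, the vector $g$ is independent of
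$\hat\theta_0$, and $r=(I-UU^\top)g$. With $\Phi$ the standard normal
distribution function, the variables $V_i=-\ln\{2\Phi(-|g_i|)\}$ are
independent standard exponentials. The hazard rate of $|g_i|$
increases from the value $\sqrt{2/\pi}$, so
\begin{equation}
\label{eq:hazard}
g_i^2\le\tfrac\pi2V_i^2 .
\end{equation}
Define
\begin{equation*}
p_i=\frac{a-h_i}{1-h_i}\in[0,a], \qquad
\beta_i=-\ln(1-p_i), \qquad
T=\{i: V_i\le\beta_i\}.
\end{equation*}
Put $V_i'=V_i-\beta_i$ for $i\notin T$, and let $V_i'$ be a fresh
standard exponential for $i\in T$. By lack of memory, the $V_i'$ are
independent standard exponentials, independent of $T$.

Next grow a set $B$ in continuous time, starting from the empty set.
Each index $i$ accumulates credit at a rate equal to the squared
distance from $u_i$ to the span of the rows currently in $B$. It
joins $B$ when its credit reaches $V_i'$. Stop when $|B|=d$, and
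output $S=B\cup T$.

\paragraph{The law of the subset.}
When $|B|=j$, the rates sum to $d-j$, the trace of a projection. By
lack of memory, the next waiting time is exponential with rate $d-j$,
and the next index is chosen in proportion to its rate. This is the
sequential determinantal sampler of~\cite{HKPV06}. A product of
successive squared distances is a Gram determinant, so each ordering
of a $d$-set $B'$ has probability $\det A_{B'}/d!$. Hence
$\Pr(B=B')=\det A_{B'}$. In particular, $A_S$ is almost surely
nonsingular. The Cauchy--Binet formula gives
$\Pr(i\notin B)=\det(I-u_iu_i^\top)=1-h_i$. Since $B$ and $T$ are
independent,
\begin{equation*}
\Pr(i\in S)=1-(1-h_i)(1-p_i)=a,
\qquad \E A_S=aI .
\end{equation*}
The joining times $t_1<\dots<t_d$ are distributed as the order
statistics of $d$ standard exponentials, so $\E\sum_jt_j=d$ and
$\E\sum_jt_j^2=2d$.

\paragraph{Reduction to two terms.}
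Up to a constant in $\vartheta$, the selected log-likelihood is
\begin{equation*}
f(\vartheta)=b^\top(\vartheta-\hat\theta_0)
-\tfrac12(\vartheta-\hat\theta_0)^\top A_S(\vartheta-\hat\theta_0),
\qquad
b=\sum_{i\in S}r_iu_i=\sum_i g_i\,(1_{\{i\in S\}}I-A_S)\,u_i .
\end{equation*}
The signs of the $g_i$ are independent and uniform given $S$ and all
$|g_i|$. Therefore $\E b=0$. The pair $(b,A_S)$ is independent of
$\hat\theta_0$ and of the current data. Conditionally on these,
$\bar f=-\frac a2|\vartheta-\hat\theta_0|^2$, which defines the power
prior. Lemma~\ref{lem:round} and a Gaussian integral give
\begin{equation}
\label{eq:twoterms}
R_N(\sigma)-R_N(a)\le
\tfrac12\bigl(d\ln a-\E\ln\det A_S\bigr)
+\tfrac12\,\E\,b^\top A_S^{-1}b .
\end{equation}

\paragraph{The determinant term.}
By Cauchy--Binet, $\det A_S=\sum_{B'\subseteq S}\Pr(B=B')$. Apply
Jensen's inequality under the conditional law of $B$ given $S$. With
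$H$ denoting Shannon entropy,
\begin{equation*}
\E\ln\det A_S\ge\E\ln\frac{\Pr(B)}{\Pr(B\mid S)}
=H(B\mid S)-H(B)=H(S\mid B)-H(S).
\end{equation*}
Let $H_2$ be the binary entropy. Subadditivity gives
$H(S)\le N_0H_2(a)$. Given $B$, the remaining indices enter $S$
independently, so $H(S\mid B)=\sum_i(1-h_i)H_2(p_i)$. Moreover,
\begin{align*}
H_2(a)-(1-h_i)H_2(p_i)
&=-h_i\ln a+(a-h_i)\ln(1-h_i/a)-(1-h_i)\ln(1-h_i)\\
&=h_i\bigl[-\ln a+\phi(h_i/a)-\phi(h_i)\bigr].
\end{align*}
Summing over $i$ and using $\sum_ih_i=d$ yields
\begin{equation}
\label{eq:logdet}
d\ln a-\E\ln\det A_S
\le\sum_ih_i\bigl[\phi(h_i/a)-\phi(h_i)\bigr]\le d\,\phi(h/a).
\end{equation}

\paragraph{The noise term.}
For $i\in S$ put $\kappa_i=u_i^\top A_S^{-1}u_i$. These numbers lie
in $[0,1]$ and sum to $d$. Put $W=\sum_ig_i^2u_iu_i^\top$. Averaging
over the signs removes the cross terms and leaves
\begin{equation}
\label{eq:noise}
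\E\,b^\top A_S^{-1}b
=\E\sum_{i\in S}(\kappa_i-2h_i)\,g_i^2+\E\tr(A_SW).
\end{equation}
Let $\beta=-\ln(1-a)$, so that $\beta\le1.39\,a$ for $a\le\frac12$.
Every $i\in T$ has $V_i\le\beta$. If the $j$-th member of $B$ is not
in $T$, it has $V_i\le\beta+ht_j$, because no rate exceeds $h$.
Therefore
\begin{equation*}
\sum_{i\in S}\kappa_iV_i^2
\le d\beta^2+\sum_{j=1}^d\bigl(2\beta ht_j+h^2t_j^2\bigr).
\end{equation*}
By~\eqref{eq:hazard} and $h\le a\le\frac12$, the first term
of~\eqref{eq:noise} is at most
\begin{equation*}
\tfrac\pi2\,d\,(\beta^2+2\beta h+2h^2)\le10.6\,a^2d\le5.3\,ad .
\end{equation*}
For the second term, use the Frobenius norm. Since
$0\preceq A_S\preceq I$, one has $\E\|A_S\|_F^2\le\E\tr A_S=ad$. Also
$\E\|W-I\|_F^2=2\sum_ih_i^2\le2ad$. The Cauchy--Schwarz inequality
gives
\begin{equation*}
\E\tr(A_SW)=ad+\E\tr\bigl(A_S(W-I)\bigr)\le(1+\sqrt2)\,ad .
\end{equation*}
Thus~\eqref{eq:noise} is at most $8ad$. Together
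with~\eqref{eq:twoterms} and~\eqref{eq:logdet}, this
proves~\eqref{eq:upper}.

For the blind rule, generate the $V_i$ independently of $g$ and the
data. Displays~\eqref{eq:twoterms}--\eqref{eq:noise} still hold,
and~\eqref{eq:noise} now equals $\E[d-\tr A_S]=d(1-a)$. \qed

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

Put $v_0=2N_0\Dbar/d=(1-a_0^{*})/a_0^{*}$. Draw $\theta_0$ from a
normal law with any center and covariance $\tau^2I$, where
$\tau\ge0$. Independently, draw $\theta-\theta_0$ uniformly from the
sphere of squared radius $dv_0$. The shift is independent of the
historical data. Given those data and the randomization of the rule,
$\theta$ therefore has covariance $v_\tau I$, where
$v_\tau=v_0+\tau^2/(1+\tau^2)$. The conditional mean of
$(\theta-\hat\theta_S)^\top A_S(\theta-\hat\theta_S)$ is then at
least $v_\tau\tr A_S$. Bounding a supremum below by an average,
\eqref{eq:longrun} gives
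\begin{equation}
\label{eq:bayes}
\sup R_\infty(\sigma)
\ge\tfrac12\,\E\bigl[v_\tau\tr A_S-\ln\det A_S-d\bigr]
=\frac d2\ln v_\tau+\tfrac12\,\E\,J(v_\tau A_S).
\end{equation}
Replace the expectation by a minimum over $S$ and let
$\tau\to\infty$. Since $v_\tau\to1/a_0^{*}$ and
$R_\infty(a_0^{*})=-\frac d2\ln a_0^{*}$, this proves~\eqref{eq:all}.

For a blind rule, $\hat\theta_S\sim\cN(\theta_0,A_S^{-1})$ given $S$.
The quadratic form has conditional mean exactly $v_0\tr A_S+d$. So
\eqref{eq:bayes} holds at $\tau=0$ with $d/2$ added to the right
side, which proves~\eqref{eq:allblind}. \qed

\section{Proof of Theorem~\ref{thm:lower} and the Size Claim}
\label{app:lower}

In the proof of the theorem, implied constants depend only on $L_0$.

\paragraph{The design.}
Put $n=\lceil N_0/L_0\rceil$. Let $M=n$ if $n\le d^3$, and $M=d^2$
otherwise, so that $d^2/L_0\le M\le d^3$. Draw $\xi_1,\dots,\xi_M$
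independently and uniformly from the sphere of radius $\sqrt d$. The
first $n$ rows of the design run cyclically through these vectors,
and the other rows are zero.

The standard covariance bound for isotropic sub-Gaussian
vectors~\cite[Theorems~3.4.6 and~4.6.1]{Vershynin18} gives an
absolute constant $C_1$ such that, for $M\ge d$,
\begin{equation*}
\Bigl\|\frac1M\sum_{j=1}^M\xi_j\xi_j^\top-I\Bigr\|
\le C_1\sqrt{d/M}
\end{equation*}
with probability at least $1-2e^{-d}$. Each multiplicity is within a
factor $1\pm1/d$ of $n/M$. On this event, the Gram matrix of the
design thus has eigenvalues in $[n(1-\eta),n(1+\eta)]$, with
$\eta=O(d^{-1/2})$. The nonzero leverages lie between
\begin{equation*}
h_-=\frac{d}{n(1+\eta)} \qquad\text{and}\qquad \frac{d}{n(1-\eta)} .
\end{equation*}
Hence $L=L_0+O(d^{-1/2})$ and $(1-2\eta)h\le h_-\le h$.

\paragraph{No basis has large volume.}
Let $Q=\det(\xi_1,\dots,\xi_d)^2$. Successive orthogonalization gives
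$Q=d^d\prod_{i=1}^{d-1}Y_i$, with independent
$Y_i\sim\mathrm{Beta}(i/2,(d-i)/2)$. For an integer $s\ge1$,
\begin{equation*}
\E Y_i^s=\prod_{l=0}^{s-1}\frac{i+2l}{d+2l}
\le\Bigl(\frac{i+2s}{d}\Bigr)^s,
\qquad
\prod_{i=1}^{d-1}(i+2s)=(d-1)!\binom{d-1+2s}{2s}\le(d-1)!\,d^{2s}.
\end{equation*}
So $\E Q^s\le(d!\,d^{2s})^s$, and Markov's inequality gives
$\Pr(Q>d!\,d^{2s}M^{d/s})\le M^{-d}$. Take a union bound over the
$\binom Md\le M^d/d!$ choices of $d$ vectors. With probability at
least $1-1/d!$, all their squared determinants are at most
$d!\,d^{2s}M^{d/s}$.

Fix a design in both events, and take $s=\lceil\sqrt d\,\rceil$. A set
of $d$ rows containing a repeated or zero row has determinant zero.
Passing to the normalized rows divides each squared determinant by at
least $n^d(1-\eta)^d$. Using $d!\le e\sqrt d\,(d/e)^d$, every $d$-set
$B$ satisfies
\begin{equation}
\label{eq:flat}
\det A_B\le K\Bigl(\frac{h_-}{e}\Bigr)^d,
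\qquad
K=e\sqrt d\;d^{2s}M^{d/s}\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^d,
\qquad
\ln K=O(\sqrt d\ln d).
\end{equation}

\paragraph{Arbitrary subsets.}
Let $S$ contain $k$ nonzero rows. If $k<d$, then $A_S$ is singular,
so assume $k\ge d$. Then $\tr A_S\ge kh_-$, and Cauchy--Binet
with~\eqref{eq:flat} gives $\det A_S\le\binom kdK(h_-/e)^d$. For any
$v>0$, writing $w=vh_-$,
\begin{align}
J(vA_S)&\ge wk-\ln\binom kd-d\ln w-\ln K\notag\\
&=d\,\Psi(w)-\ln K
-\ln\Bigl[\binom kd(1-e^{-w})^d(e^{-w})^{k-d}\Bigr].
\label{eq:binom}
\end{align}
The bracket is a binomial probability, hence at most one. Since
$0<\Psi'<1$ and $w\ge(1-2\eta)vh$,
\begin{equation*}
\min_SJ(vA_S)\ge d\,\Psi(vh)-2\eta d\,vh-\ln K .
\end{equation*}
Insert this in~\eqref{eq:all} with $v=1/a_0^{*}$, for which $vh=z$,
and in~\eqref{eq:allblind} with $v=v_0$, for which
$vh=2L\Dbar\le z$. This proves Theorem~\ref{thm:lower}. \qed

\paragraph{The size claim in Corollary~\ref{cor:law}.}
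Take $v=v_0$, so that $w\to2L_0\Dbar$, and put $t=1-e^{-w}$. Since
$\binom kd\le e^{kH_2(d/k)}$, the last term of~\eqref{eq:binom},
including its sign, is at least $d\,G_t(k/d)$, where
\begin{equation*}
G_t(\rho)=\rho\,D\bigl(\mathrm{Bernoulli}(1/\rho)\,\|\,
\mathrm{Bernoulli}(t)\bigr), \qquad \rho\ge1 .
\end{equation*}
This function is jointly continuous, convex in $\rho$, and zero only
at $\rho=1/t$. Apply~\eqref{eq:bayes} with $\tau=0$, centered at the
given $\theta_0$. Jensen's inequality and $a_0^{*}\to0$ yield
\begin{equation*}
\sup R_\infty(\sigma)-R_\infty(a_0^{*})
\ge\frac d2\Psi(2L_0\Dbar)+\frac d2\,G_t(\E k/d)-o(d).
\end{equation*}
For a rule within $o(d)$ of the optimum, this forces
$G_t(\E k/d)\to0$. Hence $\E k/d\to1/(1-e^{-2L_0\Dbar})$. \qed

\section{Proofs of Theorems~\ref{thm:multi} and~\ref{thm:strata}}
\label{app:other}

In both proofs the historical data are held fixed. Each rule has
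$\bar f=a_0\ell_0$, so by Lemma~\ref{lem:round} it suffices to bound
$\E\,\Lambda(f)-\Lambda(\bar f)$.

\paragraph{Theorem~\ref{thm:multi}.}
If $w_y$ occurrences of $y$ are kept, then, up to a constant,
\begin{equation*}
\Lambda(f)=\sum_y\ln\Gamma\bigl(w_y+\tfrac12\bigr)
-\ln\Gamma\Bigl(\sum_yw_y+\tfrac m2\Bigr).
\end{equation*}
The second term is concave in the counts, so it makes a nonpositive
contribution. The first contributes $\sum_y\gamma(a_0c_y)$, where
$\gamma(x)$ is the excess over $\ln\Gamma(x+\frac12)$ of its linear
interpolant at the integers.

On $[n,n+1]$ with $n\ge1$, the second derivative of
$\ln\Gamma(x+\frac12)$ is at most
$\sum_{j\ge n}(j+\frac12)^{-2}\le1/n$. Hence
$\gamma(x)\le1/(8n)\le1/(4x)$. On $[0,1]$,
$\gamma(x)=\frac12\ln\pi-x\ln2-\ln\Gamma(x+\frac12)$. Here
$\gamma(\frac12)=\frac12\ln\frac\pi2<0.226$,
$|\gamma'(\frac12)|=|\ln2+\Gamma'(1)|<0.12$, and
$\gamma''\le4-\pi^2/2<-0.9$. Hence
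$\gamma\le0.226+0.12^2/1.8<\frac14$. This proves the first claim.

For~\eqref{eq:multi}, use $\min\{1,1/(a_0c)\}\le2/(a_0(c+1))$ and the
binomial bound $\E(c_y+1)^{-1}\le1/(N_0\,p_{\theta_0}(y))$. \qed

\paragraph{Theorem~\ref{thm:strata}.}
Let $\Pi$ be the power prior and $\bar\vartheta$ its mean.
Subtracting $\ell_{0i}(\bar\vartheta)$ from each $\ell_{0i}$ changes
none of the priors. After this subtraction, the values
$\ell_{0i}(\vartheta)$ in stratum $s$ lie in an interval of length
$\omega_s|\vartheta-\bar\vartheta|$. Jensen's inequality and
Hoeffding's lemma give
\begin{equation*}
\E\,\Lambda(f)-\Lambda(\bar f)
\le\ln\int\E\,e^{f-\bar f}\,d\Pi
\le\ln\int e^{c\,|\vartheta-\bar\vartheta|^2/2}\,d\Pi,
\qquad c=\frac{E\bar\omega^2}{4}.
\end{equation*}
By the Brascamp--Lieb inequality~\cite{BL76}, a density $e^{-V}$ on a
convex set with $\nabla^2V\succeq\lambda EI$ has covariance at most
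$(\lambda E)^{-1}I$. This applies to every exponential tilt of $\Pi$,
so
$\int e^{\xi^\top(\vartheta-\bar\vartheta)}d\Pi
\le e^{|\xi|^2/(2\lambda E)}$ for all $\xi$. Averaging over
$\xi\sim\cN(0,cI)$ bounds the last integral in the display by
$(1-c/(\lambda E))^{-d/2}$. \qed

\begin{thebibliography}{99}

\bibitem{AOV18}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials, entropy, and a deterministic approximation
algorithm for counting bases of matroids. In \emph{Proc.\ FOCS}, 2018.

\bibitem{Borodow26}
E.~Borodow.
The value of labels in data selection for least squares.
arXiv:2611.28169, 2026.

\bibitem{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler
theorems, including inequalities for log concave functions, and with
an application to the diffusion equation.
\emph{J.\ Funct.\ Anal.}, 22:366--389, 1976.

\bibitem{Campbell24}
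T.~Campbell.
General bounds on the quality of Bayesian coresets.
arXiv:2405.11780, 2024.

\bibitem{DCMW19}
M.~Derezi\'nski, K.~L. Clarkson, M.~W. Mahoney, and M.~K. Warmuth.
Minimax experimental design: Bridging the gap between statistical and
worst-case approaches to least squares regression.
arXiv:1902.00995, 2019.

\bibitem{DLM20}
M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney.
Bayesian experimental design using regularized determinantal point
processes. In \emph{Proc.\ AISTATS}, 2020.

\bibitem{HMSY25}
S.~Hanneke, S.~Moran, A.~Shlimovich, and A.~Yehudayoff.
Data selection for ERMs. In \emph{Proc.\ COLT}, 2025.

\bibitem{HKPV06}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag.
Determinantal processes and independence.
\emph{Probab.\ Surv.}, 3:206--229, 2006.

\bibitem{HCB16}
J.~H. Huggins, T.~Campbell, and T.~Broderick.
Coresets for scalable Bayesian logistic regression.
arXiv:1605.06423, 2016.

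\bibitem{IC00}
J.~G. Ibrahim and M.-H. Chen.
Power prior distributions for regression models.
\emph{Statist.\ Sci.}, 15:46--60, 2000.

\bibitem{LWZ24}
L.~C. Lau, R.~Wang, and H.~Zhou.
Experimental design using interlacing polynomials.
arXiv:2410.11390, 2024.

\bibitem{MFA15}
F.~Maire, N.~Friel, and P.~Alquier.
Light and widely applicable MCMC: Approximate Bayesian inference for
large datasets. arXiv:1503.04178, 2015.

\bibitem{PS91}
A.~Pe{\l}czy\'nski and S.~J. Szarek.
On parallelepipeds of minimal volume containing a convex symmetric
body in $\mathbb{R}^n$.
\emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, 109:125--148, 1991.

\bibitem{Reznik26a}
Y.~A. Reznik.
The optimal discounting parameter of the power prior under predictive
log-loss. arXiv:2608.12159, 2026.

\bibitem{Reznik26b}
Y.~A. Reznik.
Optimal weighting of training data in adaptive coding.
arXiv:2609.27783, 2026.

\bibitem{RA03}
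Y.~A. Reznik and A.~V. Anisimov.
On the excess entropy of a mixture of sources and the average
redundancy rate of adaptive block codes.
In \emph{Proc.\ ISCTA}, pages 118--124, 2003.

\bibitem{SX18}
M.~Singh and W.~Xie.
Approximation algorithms for $D$-optimal design.
arXiv:1802.08372, 2018.

\bibitem{Vershynin18}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Zhang26}
G.~Zhang.
Exact risk ratios for weighted data selection in linear regression.
arXiv:2608.28007, 2026.

\end{thebibliography}

\end{document}
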